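\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\La}{\mathcal L^{\alpha}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\res}{res}

\begin{document}
\title{Finite Length and Sharp Complexity of a Proximal Linearized ADMM
Algorithm beyond the Kurdyka--{\L}ojasiewicz Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variable metric proximal linearized ADMM (PL-ADMM) for nonconvex
nonsmooth problems with linear constraints. Yashtini proved that its iterates have
finite length if the metrics are bounded and a regularized augmented Lagrangian has
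the Kurdyka--{\L}ojasiewicz (K{\L}) property. We bound the length by the variation of
the sublevel sets of the objective. This gives convergence under a condition strictly
weaker than the K{\L} property, and the metric of the nonsmooth block may grow and
oscillate arbitrarily as long as its condition number stays bounded. For problems
described by polynomials and exponentials, we bound the variation explicitly and
independently of the coefficients. In particular, take bounded metrics and a
semialgebraic objective on $\R^n$ described by a fixed number of polynomials of degree
$d$. A run in a fixed ball then has length $O(d^n)$, and all but $O(d^n/\varepsilon)$
of its iterates are $\varepsilon$-stationary. Both orders are attained for every
$n\ge2$.
\end{abstract}

\section{Introduction}
\subsection{History}
Hong, Luo and Razaviyayn \cite{HLR}, Li and Pong \cite{LP}, and Wang, Yin and Zeng
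\cite{WYZ} proved convergence results for the alternating direction method of
multipliers (ADMM) on nonconvex problems with a smooth last block. Jiang et al.\
\cite{JLMZ} obtained the iteration complexity $O(\varepsilon^{-2})$. Bo\c t and Nguyen
\cite{BN} treated variable metrics and relaxed multiplier steps, and Yashtini \cite{Y}
treated the fully linearized method considered here. Her main result
\cite[Theorem 2]{Y} gives finite length when a regularized augmented Lagrangian has the
K{\L} property. Mei et al.\ \cite{MKLA} recently studied linearized ADMM for weakly
convex problems and pointed to the K{\L} property as the route to convergence of the
whole sequence. Lin et al.\ \cite{LYCM} analyzed a fixed-penalty ADMM with two
nonsmooth prox-regular blocks under a subtransversality condition. They proved an
$O(\varepsilon^{-2})$ bound, and finite length when the original objective has a
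K{\L} exponent at a cluster point.

These finite length results belong to the framework of Attouch, Bolte and Svaiter
\cite{ABS}, which uses a {\it concave} desingularizing function. It controls the tail
of a run from an unknown index on, with constants that depend on the particular
function. Frankel, Garrigos and Peypouquet \cite{FGP} extended it to forward--backward
methods with unbounded metrics, under a relation between the spectra of consecutive
metrics; see also Tao \cite{Tao}.

A more geometric theory exists for gradient curves. Kurdyka \cite{K} bounded their
lengths uniformly for definable functions. D'Acunto and Kurdyka \cite{DK} found explicit
bounds for polynomials by measuring the {\it talweg}, the curve along which the
gradient is smallest on each level set. Bolte et al.\ \cite{BDLM} characterized the
K{\L} inequality through Hausdorff distances between sublevel sets and applied this to
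the proximal point method. Related work includes Daniilidis and Drusvyatskiy \cite{DD}
on tame sweeping processes and Lewis and Tian \cite{LT} on descent in metric spaces.
For the gradient method on a smooth definable function, Josz \cite{J} proved length
bounds that are uniform over bounded sets of initial points, and an $o(1/k)$ rate for
the smallest gradient norm; his constants depend on the function. We know of no earlier
length bound for nonconvex ADMM that is free of K{\L} data.

\subsection{Optimization problem and the PL-ADMM algorithm}
Let $A\in\R^{p\times n}$, $B\in\R^{p\times m}$ and $c\in\R^p$. The problem is
\begin{equation}\label{OP}
\min_{x,y}\ f(x)+g(x)+h(y)\quad{\rm s.t.}\quad Ax+By+c=0,
\end{equation}
where $g$ and $h$ are smooth, $f$ may be nonsmooth and extended-valued, and none of
them need be convex. Its augmented Lagrangian is
\[
\La(x,y,z)=f(x)+g(x)+h(y)+\langle z,Ax+By+c\rangle+\frac\alpha2\|Ax+By+c\|^2 .
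\]
Write $r^k=Ax^k+By^k+c$ and $p^k=\nabla g(x^k)+A^*(z^k+\alpha r^k)$. Given symmetric
matrices $Q_1^k,Q_2^k$, the PL-ADMM of \cite{Y} is
\begin{equation}\label{Alg}
\begin{aligned}
x^{k+1}&\in\arg\min_x\ f(x)+\langle p^k,x-x^k\rangle+\tfrac12\|x-x^k\|^2_{Q_1^k},\\
y^{k+1}&=\arg\min_y\ \langle\nabla h(y^k)+B^*z^k,y\rangle
 +\tfrac\alpha2\|Ax^{k+1}+By+c\|^2+\tfrac12\|y-y^k\|^2_{Q_2^k},\\
z^{k+1}&=z^k+\alpha\beta r^{k+1}.
\end{aligned}
\end{equation}
A {\it run} is any sequence $u^k=(x^k,y^k,z^k)$, $k\ge0$, satisfying (\ref{Alg}). A
point is {\it $\varepsilon$-stationary} if
\[
\res(x,y,z):=\dist\big(0,\partial f(x)+\nabla g(x)+A^*z\big)
+\|\nabla h(y)+B^*z\|+\|Ax+By+c\|
\]
is at most $\varepsilon$, and {\it stationary} if this quantity is zero.

We keep the hypotheses on the constraint that are used in \cite{Y}: $B$ is injective,
and ${\rm Im}(B)$ contains ${\rm Im}(A)$ and $c$. Put
\[
B^\dagger=(B^*B)^{-1}B^*,\quad M=B^\dagger A,\quad Y(x)=-B^\dagger(Ax+c),\quad
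G=g+h\circ Y,\quad \Phi=f+G .
\]
Then $A=BM$, the constraint reads $y=Y(x)$, and $\Phi$ is the objective of (\ref{OP})
on the feasible set.

\subsection{Main contribution}
We obtain the following results for the unmodified iteration (\ref{Alg}).
\begin{itemize}
\item The length of any part of a run is controlled by the variation of the sublevel
sets of $\Phi$ (Theorem \ref{length}).
\item Finite variation near one cluster point implies finite length
(Theorem \ref{conv}). This hypothesis is strictly weaker than the K{\L} property of
$\Phi$, which in turn follows from the hypothesis of \cite[Theorem 2]{Y}
(Remarks \ref{implies} and \ref{strict}).
\item In both theorems, the bound on $\|Q_1^k\|$ required in \cite{Y} is replaced by a
bound on the condition number of $Q_1^k$. No relation between consecutive metrics is
needed. The bound on the condition number cannot be dropped (Remark \ref{strict}).
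\item If $\Phi$ is described by polynomials and exponentials, a bounded run has a length
bound and an $O(1/\varepsilon)$ complexity bound that hold from the first iteration and
involve no K{\L} exponent, constant or neighborhood (Theorem \ref{rate}).
\item For semialgebraic problems in a fixed dimension $n\ge2$, these bounds have the
exact order in the degree and in $\varepsilon$ (Theorem \ref{lower}).
\end{itemize}

\subsection{Notation}
Norms are Euclidean, $\|v\|_Q^2=\langle v,Qv\rangle$, and
$[\Phi\le t]=\{x:\Phi(x)\le t\}$. The symbol $\partial$ denotes the limiting
subdifferential \cite{RW}. For $k\ge1$ let $\Delta u^k=u^k-u^{k-1}$, similarly for other
sequences, and
\[
e_k=\|\Delta u^k\|=\big(\|\Delta x^k\|^2+\|\Delta y^k\|^2+\|\Delta z^k\|^2\big)^{1/2}.
\]
A {\it constant} is a positive number that depends only on $\|A\|$, $\|B\|$ and the
numbers $\alpha,\beta,\lambda,L_g,L_h,q_2^-,q_2,\chi,\sigma_1$ of Assumptions
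\ref{A1} and \ref{A2} below. It does not depend on $f$, the dimensions, the run, or the
size of $Q_1^k$. The letter $C$ denotes constants that may change from line to line.

\subsection{Basic results on exponential polynomials}
Fix linear forms $l_1,\dots,l_\nu$ on a Euclidean space. An {\it exponential
polynomial} of degree at most $d$ is a polynomial of degree at most $d$ in the
coordinates and in $e^{l_1},\dots,e^{l_\nu}$. Differentiation and affine changes of
variables increase neither $d$ nor $\nu$. A solution of a square system is
{\it nondegenerate} if the Jacobian there is invertible.

\begin{lemma}\label{Kh}
{\bf (Khovanskii \cite[Chapter 1]{Kh})} A system of $j$ equations in $j$ real unknowns,
given by exponential polynomials of degrees at most $d_1,\dots,d_j$ in the same $\nu$
exponentials, has at most
$2^{\nu(\nu-1)/2}\,d_1\cdots d_j\,(1+d_1+\dots+d_j)^\nu$ nondegenerate solutions.
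\end{lemma}
For $\nu=0$ this is B\'ezout's inequality.

\begin{definition}\label{format}
Let $N\ge n$, $s,d\ge1$ and $\nu\ge0$. Suppose that $E\subseteq\R^N\times\R$ is defined
by a Boolean combination of sign conditions on $s$ exponential polynomials of degree at
most $d$ in the same $\nu$ exponentials. We say that $\Phi$ has {\rm format}
$(N,s,d,\nu)$ if, for some such $E$, the set
\[
\{(x,t)\in\R^n\times\R:\ (x,x',t)\in E\ \hbox{for some }x'\in\R^{N-n}\}
\]
contains the graph of $\Phi$ over its domain and is contained in the epigraph of $\Phi$.
\end{definition}
Every semialgebraic function has a format with $N=n$ and $\nu=0$. By Wilkie's theorem
\cite{W}, every function definable in the real exponential field has a format.

\subsection{Sublevel variation and K{\L} properties}
\begin{definition}\label{var}
For $X\subseteq\R^n$ and an interval $I$, the {\rm sublevel variation} of $\Phi$ is
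\[
\Var(X,I)=\sup\ \sum_{j=1}^J\dist\big(x_j,[\Phi\le a_j]\big).
\]
The supremum is over all $J\ge0$, all $a_1\le b_1\le a_2\le\dots\le a_J\le b_J$ in $I$,
and all $x_j\in X\cap[\Phi\le b_j]$.
\end{definition}
This is a localized length of the path $t\mapsto[\Phi\le t]$ in the Hausdorff distance.

A function $\Phi$ has the {\it K{\L} property} at $x^*\in{\rm dom}\,\Phi$ if
\begin{equation}\label{KL}
\psi'\big(\Phi(x)-\Phi(x^*)\big)\dist(0,\partial\Phi(x))\ge1
\end{equation}
for all $x$ near $x^*$ with $0<\Phi(x)-\Phi(x^*)<\eta$. Here $\eta>0$, and $\psi$ is
continuous and concave on $[0,\eta)$ and $C^1$ on $(0,\eta)$, with $\psi(0)=0$ and
$\psi'>0$. The next lemma is a local form of a known error bound; see \cite{AC} and
\cite[Section 2]{BDLM}.

\begin{lemma}\label{KLvar}
{\bf (K{\L} implies finite variation)} If $\Phi$ is proper, lower semicontinuous and has
the K{\L} property at $x^*$, then $\Var\big(U,(\Phi(x^*),\Phi(x^*)+\eta)\big)<\infty$ for
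some neighborhood $U$ of $x^*$ and some $\eta>0$. Concavity of $\psi$ is not needed.
\end{lemma}
\begin{proof}
Assume $\Phi(x^*)=0$, let (\ref{KL}) hold for $\|x-x^*\|<2\epsilon$, and reduce $\eta$
so that $\psi<\epsilon$. Let $\|x-x^*\|<\epsilon$, $0<a<\Phi(x)\le b<\eta$ and
$\psi(b)/\epsilon<\mu<\mu'<1$. The function $\psi(\max\{\Phi,a\})+\mu\|\cdot-x\|$ has a
minimizer $\bar x$ on the closed set $[\Phi\le b]$. Comparison with $x$ gives
$\mu\|\bar x-x\|\le\psi(b)-\psi(a)$, so $\|\bar x-x^*\|<2\epsilon$.

Suppose $\Phi(\bar x)>a$. Then $\Phi>a$ near $\bar x$. Minimality and the
differentiability of $\psi^{-1}$ give
$\Phi(x')\ge\Phi(\bar x)-\mu'\|x'-\bar x\|/\psi'(\Phi(\bar x))$ for $x'$ near $\bar x$.
By the sum rule, $\dist(0,\partial\Phi(\bar x))\le\mu'/\psi'(\Phi(\bar x))$, which
contradicts (\ref{KL}). Hence $\Phi(\bar x)\le a$. Letting $\mu\to1$ yields
$\dist(x,[\Phi\le a])\le\psi(b)-\psi(a)$, so every sum in Definition \ref{var} is at
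most $\epsilon$.
\end{proof}

\subsection{Organization}
Section \ref{sec2} collects one-step estimates. Section \ref{sec3} compares a
regularized augmented Lagrangian with $\Phi$ and its sublevel sets. Section \ref{sec4}
contains the main theorems, and Section \ref{sec5} discusses their scope.

\section{Augmented Lagrangian Based Estimates}\label{sec2}
The estimates of this section are variants of those in \cite{BN,Y}. We prove them in the
form needed later.

\begin{assumption}\label{A1}\ \\
A1. $f$ is proper and lower semicontinuous; $\nabla g$ and $\nabla h$ are Lipschitz
continuous with moduli $L_g$ and $L_h$.\\
A2. $\lambda:=\lambda_{\min}(B^*B)>0$, ${\rm Im}(A)\subseteq{\rm Im}(B)$ and
$c\in{\rm Im}(B)$.\\
A3. $\alpha>0$, $\beta\in(0,2)$, and there are $\chi\ge1$, $0\le q_2^-\le q_2$ and
$\tau_k>0$ such that, for all $k$,
\[
\tau_k=\lambda_{\min}(Q_1^k),\qquad Q_1^k\preceq\chi\tau_kI,\qquad
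q_2^-I\preceq Q_2^k\preceq q_2I .
\]
\end{assumption}
The sequence $\{\tau_k\}$ may be unbounded. Assumption \ref{A1} is in force in all
lemmas below. The $y$ and $z$ updates give, for $k\ge1$,
\begin{equation}\label{w}
B^*(z^{k-1}+\alpha r^k)=B^*\big(z^k+\alpha(1-\beta)r^k\big)
=w^k:=-\nabla h(y^{k-1})-Q_2^{k-1}\Delta y^k .
\end{equation}
Moreover $r^k\in{\rm Im}(B)$ and $y^k-Y(x^k)=B^\dagger r^k$.

\begin{lemma}\label{resid}
{\bf (Residual bounds)} For $k\ge1$ and $j\in\{k-1,k\}$,
\begin{gather}
\|r^j\|+\|\nabla h(y^j)+B^*z^j\|+\|p^j-\nabla G(x^k)\|\le Ce_k,\label{small}\\
\res(u^k)\le Ce_k+\chi\tau_{k-1}\|\Delta x^k\|.\label{res}
\end{gather}
\end{lemma}
\begin{proof}
We have $r^k=\Delta z^k/(\alpha\beta)$ and $r^{k-1}=r^k-A\Delta x^k-B\Delta y^k$, which
bounds the first term. The second term is bounded by (\ref{w}) for $j=k-1$, and then by
Lipschitz continuity for $j=k$. For the third, use
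\[
p^j-\nabla G(x^j)=M^*\big(B^*z^j+\alpha B^*r^j+\nabla h(y^j-B^\dagger r^j)\big)
\]
and the Lipschitz continuity of $\nabla G$. Finally, (\ref{res}) follows from
(\ref{small}), because $-p^{k-1}-Q_1^{k-1}\Delta x^k\in\partial f(x^k)$ and
$\nabla g(x^k)+A^*z^k=p^k-\alpha A^*r^k$.
\end{proof}

Define
\[
\rho=1-|1-\beta|,\qquad \theta=\frac{\beta(L_h+2q_2)}{\alpha\lambda\rho^2},\qquad
H_k=\frac{\alpha\beta|1-\beta|}{\rho}\|r^k\|^2+\theta(L_h+q_2)\|\Delta y^k\|^2 .
\]

\begin{lemma}\label{onestep}
{\bf (Change of $\La$ in one iteration)} For $k\ge1$,
\begin{align}
\La(u^k)-\La(x^{k+1},y^k,z^k)&\ge\tfrac12\|\Delta x^{k+1}\|^2_{Q_1^k-\alpha A^*A-L_gI},
\label{dx}\\
\La(x^{k+1},y^k,z^k)-\La(u^{k+1})&\ge
\Big(q_2^-+\frac{\alpha\lambda-L_h}2\Big)\|\Delta y^{k+1}\|^2-\alpha\beta\|r^{k+1}\|^2,
\label{dy}\\
\alpha\beta\|r^{k+1}\|^2&\le H_k-H_{k+1}+\theta(L_h+2q_2)\|\Delta y^{k+1}\|^2.\label{dz}
\end{align}
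\end{lemma}
\begin{proof}
In the $x$ update, $f$ decreases by at least
$\langle p^k,\Delta x^{k+1}\rangle+\frac12\|\Delta x^{k+1}\|^2_{Q_1^k}$. The smooth part
of $\La$ increases by at most
$\langle p^k,\Delta x^{k+1}\rangle+\frac12\|\Delta x^{k+1}\|^2_{\alpha A^*A+L_gI}$. This
proves (\ref{dx}).

By (\ref{w}), the $y$ update decreases $\La$ by exactly
\[
h(y^k)-h(y^{k+1})+\langle\nabla h(y^k),\Delta y^{k+1}\rangle
+\|\Delta y^{k+1}\|^2_{Q_2^k}+\tfrac\alpha2\|B\Delta y^{k+1}\|^2 .
\]
The $z$ update increases it by $\alpha\beta\|r^{k+1}\|^2$. This proves (\ref{dy}).

By (\ref{w}) again, $\alpha B^*(r^{k+1}-(1-\beta)r^k)=\Delta w^{k+1}$. Since
$\|B^*v\|\ge\sqrt\lambda\|v\|$ on ${\rm Im}(B)$,
\[
\|r^{k+1}\|\le|1-\beta|\,\|r^k\|
+\frac{(L_h+q_2)\|\Delta y^k\|+q_2\|\Delta y^{k+1}\|}{\alpha\sqrt\lambda}.
\]
Using the convexity of the square twice,
\[
\|r^{k+1}\|^2\le|1-\beta|\,\|r^k\|^2+\frac{L_h+2q_2}{\rho\alpha^2\lambda}
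\Big((L_h+q_2)\|\Delta y^k\|^2+q_2\|\Delta y^{k+1}\|^2\Big).
\]
Subtract $|1-\beta|\,\|r^{k+1}\|^2$ and multiply by $\alpha\beta/\rho$ to obtain
(\ref{dz}).
\end{proof}

\section{Regularized Augmented Lagrangian and Sublevel Sets}\label{sec3}

\begin{assumption}\label{A2}
{\bf (Parameter condition)} There is $\sigma_1>0$ such that, for all $k$,
\[
Q_1^k\succeq\alpha A^*A+(L_g+\sigma_1)I\qquad\hbox{and}\qquad
q_2^-+\frac{\alpha\lambda-L_h}2>\frac{\beta(L_h+2q_2)^2}{\alpha\lambda\rho^2}.
\]
\end{assumption}
Assumption \ref{A2} is also in force from now on. If it holds only for $k\ge k_0$, one
restarts the run at $u^{k_0}$.

\begin{remark}\label{factor}\rm
With $q_2^-$ read as a lower eigenvalue bound, the second condition printed in
\cite[Assumption 2]{Y} amounts to
\[
q_2^-+\alpha\lambda-L_h>\frac{2\beta\big((L_h+q_2)^2+q_2^2\big)}{\alpha\lambda\rho^2}.
\]
The left side should be halved: the proof of \cite[Lemma 6]{Y} produces a factor $1/2$
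that is missing from its statement. The corrected condition implies ours.

Some correction is necessary. Take scalar variables, $A=1$, $B=-1$, $c=0$, $h=0$,
$g(x)=x^2/100$, and let $f$ be the indicator of $\{\pm17\}$. The parameters $\alpha=5$,
$\beta=1$, $Q_1^k=5.2$, $Q_2^k=3$ satisfy the printed conditions, yet
$u^k=(-1)^k(17,5,30)$ is a run. All our comparisons with \cite{Y} refer to the
corrected condition.
\end{remark}

Fix a constant $\zeta>1$ such that
$\sigma_2:=q_2^-+\frac12(\alpha\lambda-L_h)-\zeta\theta(L_h+2q_2)>0$, and set
\[
V_k=\La(u^k)+\zeta H_k\quad(k\ge1),\qquad
\sigma=\min\Big\{\frac{\sigma_1}2,\ \sigma_2,\ \frac{\zeta-1}{\alpha\beta}\Big\}.
\]
Combining (\ref{dy}) with $\zeta$ times (\ref{dz}) gives
\begin{equation}\label{half}
V_{k+1}+\sigma\big(\|\Delta y^{k+1}\|^2+\|\Delta z^{k+1}\|^2\big)
\le\La(x^{k+1},y^k,z^k)+\zeta H_k .
\end{equation}

\begin{lemma}\label{sandwich}
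{\bf (Descent and comparison with $\Phi$)} For $k\ge1$,
\[
V_{k+1}+\sigma e_{k+1}^2\le V_k,\qquad 0\le V_k-\Phi(x^k)\le Ce_k^2 .
\]
In particular, $\{x^k\}$ is bounded if $[\Phi\le V_1]$ is bounded.
\end{lemma}
\begin{proof}
The first inequality follows from (\ref{half}) and (\ref{dx}). Put
$\hat y=y^k-Y(x^k)$, so that $B\hat y=r^k$. By (\ref{w}),
$\langle z^k,r^k\rangle=\langle w^k,\hat y\rangle-\alpha(1-\beta)\|r^k\|^2$. Hence
\begin{align*}
V_k-\Phi(x^k)={}&\big[h(y^k)-h(y^k-\hat y)-\langle\nabla h(y^k),\hat y\rangle\big]
+\langle\nabla h(y^k)+w^k,\hat y\rangle\\
&+\alpha\big(\beta-\tfrac12\big)\|r^k\|^2+\zeta H_k .
\end{align*}
The bracket has absolute value at most $\frac{L_h}2\|\hat y\|^2$, and
$\|\nabla h(y^k)+w^k\|\le(L_h+q_2)\|\Delta y^k\|$. The upper bound follows.

For the lower bound, note that $\beta\ge\rho^2$ and
$\beta-\frac12+\beta|1-\beta|/\rho\ge\frac12$. Also $\alpha\lambda\ge2L_h$: otherwise
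the left side of the second inequality in Assumption \ref{A2} would be less than
$(L_h+2q_2)/2$ and the right side would be greater. Therefore
\[
V_k-\Phi(x^k)\ge\frac{\alpha\lambda}4\|\hat y\|^2
-(L_h+q_2)\|\Delta y^k\|\,\|\hat y\|
+\frac{(L_h+q_2)^2}{\alpha\lambda}\|\Delta y^k\|^2,
\]
and the right side is a perfect square.
\end{proof}

\begin{lemma}\label{follow}
{\bf (The $x$ steps control all steps)} There is a constant $\vartheta<1$ such that, for
$k\ge K\ge1$,
\[
e_k\le C\Big(\vartheta^{k-K}e_K+\sum_{j=K+1}^k\vartheta^{k-j}\|\Delta x^j\|\Big).
\]
\end{lemma}
\begin{proof}
The term $f$ cancels in $\La(\cdot,y^k,z^k)-\Phi$. What remains is a function with
$C$-Lipschitz gradient, whose gradient at $x^k$ is $p^k-\nabla G(x^k)$. Put
$W_k=V_k-\Phi(x^k)$. Subtracting $\Phi(x^{k+1})$ from (\ref{half}) and using
(\ref{small}), we get
\[
W_{k+1}+\sigma e_{k+1}^2\le W_k+Ce_k\|\Delta x^{k+1}\|+C\|\Delta x^{k+1}\|^2
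\le W_k+\frac\sigma2e_k^2+C\|\Delta x^{k+1}\|^2 .
\]
By Lemma \ref{sandwich}, $Z_k=W_k+\sigma e_k^2$ satisfies
$\sigma e_k^2\le Z_k\le Ce_k^2$. Thus
$Z_{k+1}\le\vartheta^2Z_k+C\|\Delta x^{k+1}\|^2$ for a constant $\vartheta<1$. It follows
that $\sqrt{Z_{k+1}}\le\vartheta\sqrt{Z_k}+C\|\Delta x^{k+1}\|$, and iteration gives the
claim.
\end{proof}

The next lemma takes the place of the subgradient bound in the usual K{\L} argument. It
uses the fact that the $x$ update is a global minimizer. Its constant $\kappa$ does not
depend on $\tau_{k-1}$.

\begin{lemma}\label{far}
{\bf (Distance to later sublevel sets)} There is a constant $\kappa$ such that, for
$k\ge1$ and $x\in\R^n$,
\begin{equation}\label{minor}
V_k+\frac{\tau_{k-1}}2\|\Delta x^k\|^2\le\Phi(x)+\kappa e_k^2
+\Big(\kappa+\frac{\chi\tau_{k-1}}2\Big)\|x-x^{k-1}\|^2 .
\end{equation}
Consequently, for $j\ge k$, the number $\delta(k,j)=\dist(x^{k-1},[\Phi\le V_j])$
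satisfies
\begin{equation}\label{star}
V_k-V_j+\frac{\tau_{k-1}}2\|\Delta x^k\|^2\le\kappa e_k^2
+\Big(\kappa+\frac{\chi\tau_{k-1}}2\Big)\delta(k,j)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The minimality of $x^k$ and A3 give
\[
f(x^k)+\frac{\tau_{k-1}}2\|\Delta x^k\|^2\le f(x)+\langle p^{k-1},x-x^k\rangle
+\frac{\chi\tau_{k-1}}2\|x-x^{k-1}\|^2 .
\]
By (\ref{small}) and the Lipschitz continuity of $\nabla G$,
\[
\langle p^{k-1},x-x^k\rangle\le G(x)-G(x^k)+C\big(e_k^2+\|x-x^k\|^2\big).
\]
Now (\ref{minor}) follows from $\|x-x^k\|\le\|x-x^{k-1}\|+e_k$ and
$V_k\le\Phi(x^k)+Ce_k^2$. The set $[\Phi\le V_j]$ is closed and contains $x^j$. Taking
for $x$ a point of this set nearest to $x^{k-1}$ gives (\ref{star}).
\end{proof}

\section{Convergence and Complexity}\label{sec4}
We first prove an inequality that holds for every run. The convergence theorem and the
complexity bound are both deduced from it.

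\begin{theorem}\label{length}
{\bf (Length inequality)} Under Assumptions \ref{A1} and \ref{A2}, every run satisfies,
for $1\le K<K'$,
\[
\sum_{k=K}^{K'}e_k\le C\Big(e_K+\max_{K<k\le K'}\|\Delta x^k\|
+\Var\big(\{x^K,\dots,x^{K'}\},[V_{K'},V_K]\big)\Big).
\]
\end{theorem}
\begin{proof}
Denote the sum on the left by $S$ and the variation on the right by $\mathcal V$. Let
$\bar e=\max_{K\le k\le K'}e_k$. By Lemma \ref{follow} there is a constant $C_0\ge1$ with
\begin{equation}\label{S}
S\le C_0\Big(e_K+\sum_{K<k\le K'}\|\Delta x^k\|\Big),\qquad
\bar e\le C_0\Big(e_K+\max_{K<k\le K'}\|\Delta x^k\|\Big).
\end{equation}
For $K<k\le j\le K'$ we have $\Phi(x^{k-1})\le V_{k-1}$. Hence $\delta(k,j)$ is an
admissible term in Definition \ref{var}, attached to the interval $[V_j,V_{k-1}]$. Set
$\bar\tau=8\kappa C_0^2$ and divide the indices $k\in(K,K']$ into two classes.

{\it Case 1: $\tau_{k-1}>\bar\tau$.} Inequality (\ref{star}) with $j=k$ gives
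\[
\|\Delta x^k\|\le\frac{e_k}{2C_0}+\sqrt{1+\chi}\;\delta(k,k).
\]
The intervals $[V_k,V_{k-1}]$ do not overlap. So the sum of $\|\Delta x^k\|$ over this
class is at most $S/(2C_0)+\sqrt{1+\chi}\,\mathcal V$.

{\it Case 2: $\tau_{k-1}\le\bar\tau$.} List these indices as $k_1<\dots<k_J$, and put
$S'=\sum_{i=1}^Je_{k_i}$ and $\ell=\lceil4\kappa/\sigma\rceil$. We claim that
\begin{equation}\label{S2}
S'\le4\ell\bar e+C\mathcal V .
\end{equation}
This is clear if $J\le2\ell$. Otherwise, let $1\le i\le J-\ell$ and
$\delta_i=\delta(k_i,k_{i+\ell})$. Lemma \ref{sandwich} and (\ref{star}) give
\[
\sigma\sum_{l=1}^\ell e_{k_{i+l}}^2\le V_{k_i}-V_{k_{i+\ell}}
\le\kappa e_{k_i}^2+\Big(\kappa+\frac{\chi\bar\tau}2\Big)\delta_i^2 .
\]
By the Cauchy--Schwarz inequality and the choice of $\ell$,
\[
\frac1\ell\sum_{l=1}^\ell e_{k_{i+l}}\le\frac12e_{k_i}+C\delta_i .
\]
Sum over $i$. On the left, each $e_{k_j}$ with $\ell<j\le J-\ell+1$ receives total
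weight one. Therefore $S'-2\ell\bar e\le\frac12S'+C\sum_i\delta_i$. When $i$ runs
through one residue class modulo $\ell+1$, the intervals $[V_{k_{i+\ell}},V_{k_i-1}]$ do
not overlap, because $k_{i+\ell+1}-1\ge k_{i+\ell}$. Hence
$\sum_i\delta_i\le(\ell+1)\mathcal V$, and (\ref{S2}) follows.

Inserting both cases into (\ref{S}) gives $S\le\frac12S+C(\bar e+\mathcal V)$. The bound
on $\bar e$ in (\ref{S}) completes the proof.
\end{proof}

\begin{theorem}\label{conv}
{\bf (Convergence)} Let Assumptions \ref{A1} and \ref{A2} hold, and consider a run for
which $\{x^k\}$ has a cluster point $x^*$.
\begin{itemize}
\item[(a)] The limit $v=\lim_k\Phi(x^k)$ exists and is finite. It equals $\Phi(x^*)$ if
$\{\tau_k\}$ is bounded, or if $f$ is continuous relative to its domain.
\item[(b)] Suppose that
\begin{equation}\label{FV}
\Var\big(U,(v,v+\eta)\big)<\infty\quad\hbox{for some neighborhood $U$ of $x^*$ and some
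$\eta>0$}.
\end{equation}
Then
\[
\sum_{k\ge1}\big(\|\Delta x^k\|+\|\Delta y^k\|+\|\Delta z^k\|\big)<\infty,
\]
and $u^k$ converges to a feasible point $(x^*,y^*,z^*)$.
\item[(c)] If (\ref{FV}) holds, $\sum_k1/\tau_k=\infty$ and $v=\Phi(x^*)$, then the
limit is stationary. The last two conditions are automatic for bounded metrics.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a). By Lemma \ref{sandwich} and lower semicontinuity, $V_k$ decreases to a limit
$v\ge\Phi(x^*)>-\infty$. Hence $e_k\to0$, $\Phi(x^k)\to v$ and $x^*\in{\rm dom}\,f$. If
$f$ is continuous on its domain, this gives $v=\Phi(x^*)$. If $\{\tau_k\}$ is bounded,
apply (\ref{minor}) with $x=x^*$ along indices for which $x^{k-1}\to x^*$. This gives
$v\le\Phi(x^*)$.

Part (b). If $V_k=v$ for some $k$, the run is constant from then on. So assume $V_k>v$
for all $k$, and let $U$ be the open ball of radius $\epsilon$ about $x^*$. Put
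$\omega(\eta')=\Var(U,(v,v+\eta'))$. We have $\omega(\eta')\to0$ as $\eta'\to0$. Indeed,
take a finite family that attains $\omega(\eta)$ up to $\gamma>0$. For small $\eta'$ its
intervals lie above $v+\eta'$, so it can be joined to any family in $(v,v+\eta')$. Thus
$\omega(\eta')\le\gamma$.

Let $C$ be the constant of Theorem \ref{length}. We can choose $\eta'$, and then $K$, so
that $V_K<v+\eta'$ and
\[
\|x^K-x^*\|+\bar e+C\big(2\bar e+\omega(\eta')\big)<\epsilon,
\qquad\hbox{where }\bar e=\sup_{k\ge K}e_k .
\]
If $x^K,\dots,x^{K'}\in U$, then
$\sum_{K<k\le K'}e_k\le C(2\bar e+\omega(\eta'))$ by Theorem \ref{length}, and therefore
$x^{K'+1}\in U$. By induction this bound holds for every $K'$. So the run has finite
length and converges. Its limit is feasible by (\ref{small}).

Part (c). Since $\sum\|\Delta x^k\|<\infty$ and $\sum1/\tau_k=\infty$, we have
$\liminf\tau_{k-1}\|\Delta x^k\|=0$. By (\ref{res}), $\res(u^k)\to0$ along a
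subsequence. Also $f(x^k)\to f(x^*)$, because $v=\Phi(x^*)$. The closedness of the
limiting subdifferential along such sequences gives $\res(x^*,y^*,z^*)=0$.
\end{proof}

\begin{remark}\label{implies}\rm
Theorem \ref{conv} contains \cite[Theorem 2]{Y}. There the metrics and the run are
bounded, so A3 holds and $v=\Phi(x^*)$. The hypothesis is that a function of the form
\[
\mathcal R(x,y,z,y',z')=\La(x,y,z)+c_1\|B^*(z-z')\|^2+c_2\|y-y'\|^2
\]
has the K{\L} property at $(x^*,y^*,z^*,y^*,z^*)$ for all cluster points
$(x^*,y^*,z^*)$. By (\ref{small}), $y^*=Y(x^*)$ and $B^*z^*=-\nabla h(y^*)$. Define
\[
Z(x)=z^*-(B^\dagger)^*\big(\nabla h(Y(x))-\nabla h(y^*)\big),\qquad
\Gamma(x)=\big(x,Y(x),Z(x),Y(x),Z(x)\big).
\]
The map $\Gamma$ is continuous, and $B^*Z(x)=-\nabla h(Y(x))$. Consequently
$\mathcal R(\Gamma(x))=\Phi(x)$ and
$\partial\mathcal R(\Gamma(x))=\partial\Phi(x)\times\{0\}$. So $\Phi$ has the K{\L}
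property at $x^*$, and Lemma \ref{KLvar} gives (\ref{FV}).
\end{remark}

The examples below use the setting
\begin{equation}\label{cons}
A=I,\quad B=-I,\quad c=0,\quad h=0,\quad\alpha=1,\quad Q_2^k=0,\quad y^0=x^0,\quad z^0=0,
\end{equation}
with any $\beta\in(0,2)$. Here $y^k=x^k$, $z^k=0$ and $p^k=\nabla g(x^k)$ for all $k$.

\begin{remark}\label{strict}\rm
(i) {\it Condition (\ref{FV}) is strictly weaker than the K{\L} property.} Let $P\ge0$
be a nonzero polynomial with $P(0)=0$, and let
\[
\Phi=\varphi\circ P,\qquad\varphi(t)=\int_0^t\big(\sin^2(1/\xi)+\xi^2\big)\,d\xi .
\]
Then $\Phi$ and $P$ have the same sublevel sets, so (\ref{FV}) holds at every cluster
point by Lemma \ref{tame} below. On the other hand, put $t_j=1/(j\pi)$. There are points
$x_j\to0$ with $P(x_j)=t_j$, and $\|\nabla\Phi(x_j)\|=O(t_j^2)$ while
$\Phi(x_j)\sim t_j/2$. If (\ref{KL}) held at $0$ with $\psi$ concave, then
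\[
\psi(\Phi(x_j))\ge\Phi(x_j)\psi'(\Phi(x_j))\to\infty,
\]
which is impossible. Such points do occur as limits. Take $P=\|\cdot\|^2$, $f=\Phi$,
$g=0$ and $Q_1^k=2I$ in (\ref{cons}). The only stationary point is $0$, so every run
converges to it. If the term $\xi^2$ is deleted from $\varphi$, then (\ref{FV}) still
holds, while (\ref{KL}) fails at $0$ even for nonconcave $\psi$.

(ii) {\it The bound on the condition number cannot be dropped.} In (\ref{cons}), take
$n=2$, $f=0$, $g(x)=x_1^2/2$, $x^0=(1,0)$ and
\[
(Q_1^k)^{-1}=\frac16\begin{pmatrix}a_k^2&\pm a_k/2\\ \pm a_k/2&1\end{pmatrix},
\qquad a_k=(k+1)^{-1/2}.
\]
Then $Q_1^k\succeq3I$, so Assumption \ref{A2} holds. The coordinate $x_1^k$ is of order
$k^{-1/6}$, and $|\Delta x_2^{k+1}|=a_kx_1^k/12$ is of order $k^{-2/3}$. The signs can
therefore be chosen so that $x_2^k$ is bounded and does not converge.
\end{remark}

We now estimate the variation. For a format $(N,s,d,\nu)$, let
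\begin{equation}\label{NN}
D=4sd+2,\qquad \mathcal B=2^{\nu(\nu-1)/2}(5D)^N(7DN)^\nu,\qquad
\mathcal N=4(N+4)\mathcal B .
\end{equation}
In the semialgebraic case, $\mathcal N=4(N+4)(20sd+10)^N$. The proof of the next lemma
adapts the talweg method of \cite{DK} to functions that may be discontinuous and may
have singular domains. Its first step is a two-parameter perturbation of sign
conditions in the style of Gabrielov and Vorobjov \cite{GV}.

\begin{lemma}\label{tame}
{\bf (Explicit variation bound)} Let $\Phi$ have format $(N,s,d,\nu)$. Let $X$ lie in a
closed ball of radius $R$, and suppose that $X\cap[\Phi\le a]\ne\emptyset$ for all
$a\in I$. Then $\Var(X,I)\le\mathcal NR$.
\end{lemma}
\begin{proof}
Fix a family $(a_j,b_j,x_j)$ as in Definition \ref{var}, and put
$\delta_j=\dist(x_j,[\Phi\le a_j])$. We may discard the indices with
$\Phi(x_j)\le a_j$ and assume $b_j=\Phi(x_j)$ for the others. Let $E$ be as in
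Definition \ref{format}, defined by $P_1,\dots,P_s$, and let $E_t=\{w:(w,t)\in E\}$.
Choose $w_j=(x_j,x_j')\in E_{b_j}$.

Fix $R'>R$. Move the center of the ball to the origin, divide $x$ by $R'$, and multiply
the auxiliary variables by a small positive factor. The format is unchanged, and now
$\|w_j\|<1$ and $\delta_j\le2$. It suffices to prove $\sum_j\delta_j\le\mathcal N$ in
these coordinates. Since $E_t$ projects into $[\Phi\le t]$, we have
$\delta_j\le\dist(w_j,E_{a_j})$.

{\it Step 1: reduction to one function.} Let $\mathcal S\subseteq\{-1,0,1\}^s$ be the
set of sign vectors that defines $E$, and fix $\gamma>0$. Choose $\mu>0$ smaller than
all nonzero numbers $|P_i(w_j,b_j)|$. For $0<\epsilon<\mu$, let $\mathcal U$ be the
union over $\xi\in\mathcal S$ of the open sets
\[
\big\{(w,t):\ \|w\|<1,\ \ |P_i(w,t)|<\epsilon\ \hbox{ if }\xi_i=0,\ \
\xi_iP_i(w,t)>\mu\ \hbox{ if }\xi_i\ne0\big\}.
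\]
It contains every $(w_j,b_j)$. For small $\epsilon$ and all $j$,
\begin{equation}\label{near}
(w,a_j)\in\mathcal U\quad\Longrightarrow\quad\dist(w,E_{a_j})\le\gamma .
\end{equation}
Otherwise, as $\epsilon\to0$, a sequence of counterexamples with the same $j$ and $\xi$
would converge. Its limit would have sign vector $\xi$ and so lie in $E_{a_j}$, a
contradiction. Fix such an $\epsilon$, and define
\[
P=\Lambda\,(1-\|w\|^2)\prod_{i=1}^s(P_i^2-\epsilon^2)(P_i^2-\mu^2),\qquad\Lambda>0 .
\]
This function has degree at most $D$. It is positive on $\mathcal U$ and vanishes on the
boundary of $\mathcal U$. Choose $\Lambda$ so that $P(w_j,b_j)\ge3/D$ for all $j$.

Write $P_t$ for the derivative in $t$ and $\nabla$ for the gradient in $w$. Set
\[
F=\frac{|P_t|}{\sqrt{1+\|\nabla P\|^2}},\qquad
\phi(t)=\max\Big\{F(w,t):\ (w,t)\in\mathcal U,\ \frac1D\le P(w,t)\le\frac5D\Big\},
\]
with $\phi(t)=0$ if the set is empty. The constraints define a closed subset of
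$\{\|w\|\le1\}\times\R$. Hence $\phi$ is finite and upper semicontinuous.

{\it Step 2: moving between levels.} We claim that
\begin{equation}\label{move}
\min\{\delta_j,2/D\}\le\gamma+\int_{a_j}^{b_j}\phi(t)\,dt .
\end{equation}
We may assume that the integral is less than $2/D$. Start at $(w_j,b_j)$ and decrease
$t$, with $w$ fixed, until $t=a_j$ or $P=3/D$. In the second case, continue to decrease
$t$ along the solution of
\[
\frac{dw}{dt}=-\frac{P_t\,\nabla P}{1+\|\nabla P\|^2}.
\]
Along this solution $dP/dt=P_t/(1+\|\nabla P\|^2)$, so
$\|dw/dt\|^2+(dP/dt)^2=F^2$. The path cannot leave $\mathcal U$ while $P>0$. As long as
$1/D\le P\le5/D$ we have $F\le\phi(t)$, so $P$ differs from $3/D$ by at most
$\int_{a_j}^{b_j}\phi<2/D$. The solution therefore stays in this range, remains
bounded, and reaches $t=a_j$. In both cases we end at a point $(w,a_j)\in\mathcal U$
with $\|w-w_j\|\le\int_{a_j}^{b_j}\phi$. Now (\ref{near}) gives (\ref{move}).

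{\it Step 3: an approximate talweg.} Let
\[
\mathcal O=\{(w,t)\in\mathcal U:\ P<6/D,\ P_t\ne0\},\qquad\Psi=P\,(6/D-P)\,F^2 .
\]
The function $\Psi$ is smooth, positive on the open set $\mathcal O$, and zero on its
boundary. By Sard's theorem, the map $\nabla\log\Psi:\mathcal O\to\R^N$ has a regular
value $q$ with $\|q\|\le1/4$. Its preimage $\mathcal C$ is a smooth curve, possibly
empty or disconnected.

Suppose $\phi(t)>0$. The section of $\mathcal O$ at $t$ is nonempty, open and bounded.
So $\Psi(w,t)e^{-\langle q,w\rangle}$ attains its maximum over this section, at a point
$(w,t)\in\mathcal C$. The factor $P(6/D-P)$ is at most $9/D^2$ everywhere, and at least
$5/D^2$ where $1/D\le P\le5/D$. At the maximizer, therefore,
$9e^{1/4}F^2\ge5e^{-1/4}\phi(t)^2$, which implies $F\ge\phi(t)/2$.

Along $\mathcal C$ we have $P_t\,dt=dP-\langle\nabla P,dw\rangle$, so
$F\,|dt|\le(dP^2+\|dw\|^2)^{1/2}$. Let $w^{(1)},\dots,w^{(N)}$ be the coordinates of
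$w$. The area formula gives
\begin{equation}\label{area}
\int_\R\phi(t)\,dt\le2\int_{\mathcal C}F\,|dt|
\le2\int_{\mathcal C}|dP|+2\sum_{i=1}^N\int_{\mathcal C}|dw^{(i)}| .
\end{equation}

{\it Step 4: counting.} Multiply the $N$ equations $\nabla\log\Psi=q$ by
$P(6/D-P)P_t(1+\|\nabla P\|^2)$, which does not vanish on $\mathcal O$. We obtain $N$
exponential polynomial equations of degree at most $5D$ whose differentials are
independent along $\mathcal C$. Almost every $b$ is a regular value of $w^{(i)}$
restricted to $\mathcal C$. For such $b$, the points of $\mathcal C\cap\{w^{(i)}=b\}$
are nondegenerate solutions of a square system. By Lemma \ref{Kh} there are at most
$\mathcal B$ of them. In the same way, $\mathcal C\cap\{P=b\}$ has at most
$D\mathcal B$ points for almost every $b$; here we use $1+5DN+D\le7DN$.

On $\mathcal C$ we have $|w^{(i)}|<1$ and $0<P<6/D$. By the area formula,
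$\int_{\mathcal C}|dw^{(i)}|\le2\mathcal B$ and $\int_{\mathcal C}|dP|\le6\mathcal B$.
So (\ref{area}) gives $\int_\R\phi\le4(N+3)\mathcal B$. This bound does not depend on
$\gamma$. Summing (\ref{move}) and letting $\gamma\to0$, we find
\[
\sum_j\min\{\delta_j,2/D\}\le4(N+3)\mathcal B .
\]

{\it Step 5: the large terms.} If $i<j$, then $x_i\in[\Phi\le a_j]$, so
$\|x_i-x_j\|\ge\delta_j$. Hence the points $x_j$ with $\delta_j>2/D$ lie in the unit
ball at mutual distances greater than $2/D$. By comparison of volumes there are at most
$(D+1)^n$ of them. They contribute at most $2(D+1)^n\le4\mathcal B$ to
$\sum_j\delta_j$. Altogether $\sum_j\delta_j\le\mathcal N$.
\end{proof}

\begin{theorem}\label{rate}
{\bf (Explicit length and complexity)} Let Assumptions \ref{A1} and \ref{A2} hold, let
$\Phi$ have format $(N,s,d,\nu)$, and let $\mathcal N$ be given by (\ref{NN}). Suppose
that the iterates $x^k$, $k\ge1$, lie in a closed ball of radius $R$; any ball
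containing $[\Phi\le V_1]$ will do. Then
\[
\sum_{k\ge1}\|u^k-u^{k-1}\|\le C(e_1+\mathcal NR),\qquad
\sum_{k\ge1}\frac{\res(u^k)}{\tau_{k-1}}\le C(e_1+\mathcal NR).
\]
In particular, if $\|Q_1^k\|\le q_1$ for all $k$, then for every $\varepsilon>0$
\[
\#\{k\ge1:\ \res(u^k)>\varepsilon\}\le\frac{Cq_1(e_1+\mathcal NR)}{\varepsilon}.
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{length} with $K=1$. We have $\|\Delta x^k\|\le2R$ for $k\ge2$. Since
$\Phi(x^{K'})\le V_{K'}$, Lemma \ref{tame} bounds the variation by $\mathcal NR$.
Letting $K'\to\infty$ gives the first inequality. Because $\tau_k\ge\sigma_1$,
(\ref{res}) gives $\res(u^k)\le C\tau_{k-1}e_k$, and the other two claims follow.
\end{proof}

\begin{remark}\rm
(Application example) Consider logistic regression with an $\ell_q$ penalty, $q>0$:
\[
\Phi(x)=\sum_{i=1}^m\log\big(1+e^{\langle a_i,x\rangle}\big)+\sum_{j=1}^n|x_j|^q .
\]
Introduce $\xi_i$ with $e^{\xi_i}=1+e^{\langle a_i,x\rangle}$. Introduce $v_j,v_j'$ with
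either $x_j=v_j'=0$, or $x_j^2=e^{2v_j}$ and $v_j'=e^{qv_j}$. The graph of $\Phi$ is then
given by $t=\sum_i\xi_i+\sum_jv_j'$. Thus $d=2$ and $N,s,\nu=O(m+n)$, and $\mathcal N$
depends neither on the data $a_i$ nor on $q$.
\end{remark}

For $N=n$, $\nu=0$ and fixed $n$ and $s$, we have $\mathcal N=O(d^n)$. The last theorem
shows that this order is attained. Its chain of Chebyshev polynomials is borrowed from
Nesterov's Chebyshev--Rosenbrock functions; see \cite{GO}.

\begin{theorem}\label{lower}
{\bf (Sharpness)} Let $n,d\ge2$, and consider the setting (\ref{cons}) with $g=0$ and
$Q_1^k=2I$, in which Assumption \ref{A2} holds. For every sufficiently small
$\varepsilon>0$ there are a proper lower semicontinuous $f=\Phi$ of format $(n,2,2d,0)$
and a point $x^0$ with the following property. Every run from $x^0$ satisfies
$\|x^k\|\le\sqrt{n+2}$, $e_1\le1$,
\[
\sum_{k\ge1}\|\Delta x^k\|\ge\frac{d^n}6,\qquad\hbox{and}\qquad
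\res(u^k)>\varepsilon\quad\hbox{for all }k<\frac{d^n}{144\,\varepsilon}.
\]
\end{theorem}
\begin{proof}
Let $T_j(\cos\omega)=\cos j\omega$, so that $T_d\circ T_j=T_{dj}$. For
$|\xi|\le\frac12$ define
\[
\gamma(\xi)=\big(T_d(\xi),\,T_{d^2}(\xi),\dots,T_{d^{n-1}}(\xi),\,T_{d^n}(\xi)+\xi\big).
\]
On this curve $\xi=x_n-T_d(x_{n-1})$, so $\gamma$ is a smooth embedding. Also
$\|\gamma\|\le\sqrt{n+2}$. Since $|T_j'|\le2j/\sqrt3$ on $[-\frac12,\frac12]$, we have
$\|\gamma'\|\le1+\frac43d^n\le2d^n$. The total variation of $T_j$ on this interval is
$\int_{\pi/3}^{2\pi/3}j|\sin j\omega|\,d\omega\ge2\lfloor j/3\rfloor$. As $d^n\ge4$, the
length of $\gamma$ is at least $2\lfloor d^n/3\rfloor-1\ge d^n/5$.

Put $\eta=4d^n\varepsilon$. Define $f(\gamma(\xi))=\eta\xi$, and $f=+\infty$ off the
curve. The graph of $f$ is given by $4t^2\le\eta^2$ and the equations
\[
x_1=T_d(t/\eta),\qquad x_{i+1}=T_d(x_i)\ \ (1\le i\le n-2),\qquad
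x_n=T_d(x_{n-1})+t/\eta .
\]
Combining the equations into one sum of squares gives the format $(n,2,2d,0)$.

Let $\xi>-\frac12$. Moving along the curve in the direction of decreasing $\xi$ shows
that every Fr\'echet subgradient $v$ of $f$ at $\gamma(\xi)$ satisfies
$\langle v,\gamma'(\xi)\rangle\ge\eta$. By continuity the same holds for limiting
subgradients. Hence
\begin{equation}\label{slope}
\dist\big(0,\partial f(\gamma(\xi))\big)\ge\frac\eta{2d^n}=2\varepsilon
\qquad\hbox{for }\xi>-\tfrac12 .
\end{equation}

Start at $x^0=\gamma(\frac12)$ and write $x^k=\gamma(\xi_k)$. The point $x^k$ minimizes
$f+\|\cdot-x^{k-1}\|^2$. Therefore $\|\Delta x^k\|^2\le\eta(\xi_{k-1}-\xi_k)$ and
$-2\Delta x^k\in\partial f(x^k)$. So $\xi_k$ is nonincreasing,
$\sum_k\|\Delta x^k\|^2\le\eta$, and $e_1\le\sqrt{2\eta}\le1$ for small $\varepsilon$.
By (\ref{slope}), $\|\Delta x^k\|\ge\varepsilon$ whenever $k\ge1$ and
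$\xi_k>-\frac12$. Thus there is a first index $K$ with $\xi_K=-\frac12$, and
$\res(u^k)\ge2\varepsilon$ for $k<K$.

The points $x^0,\dots,x^K$ form a polygon inscribed in $\gamma$, from one end to the
other, with sides at most $\sqrt\eta$. Since $\gamma^{-1}$ is uniformly continuous, the
mesh of the partition $\{\xi_k\}$ tends to zero with $\varepsilon$, uniformly over all
runs. For small $\varepsilon$ the polygon therefore has length at least $d^n/6$. By the
Cauchy--Schwarz inequality $(d^n/6)^2\le K\eta$, that is, $K\ge d^n/(144\varepsilon)$.
\end{proof}

\section{Concluding Remarks}\label{sec5}
The length of a PL-ADMM run is controlled by the sublevel sets of the objective, even
though the objective need not decrease along the run. This replaces the K{\L}
hypothesis of \cite{Y} by the strictly weaker condition (\ref{FV}) and removes the upper
bound on the metrics $Q_1^k$. For semialgebraic problems with fixed $n\ge2$ and
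$s\ge2$, it also identifies the worst case over runs in a fixed ball: the length is of
order $d^n$, and the number of iterations is of order $d^n/\varepsilon$ as
$\varepsilon\to0$.

These results have limits. We retain the range condition A2, and we do not claim that
(\ref{FV}) is necessary for finite length. The factor $\mathcal N$ is at least
exponential in the dimension, as Theorem \ref{lower} requires, so Theorem \ref{rate}
improves on the dimension-free $O(\varepsilon^{-2})$ bound only at high accuracy.
Theorem \ref{lower} concerns PL-ADMM and is not a lower bound for all first-order
methods. We have not determined the exact dependence on $n$, $s$ and $\nu$.

\begin{thebibliography}{99}
\small
\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F.~Svaiter, {\it Convergence of descent
methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.
\bibitem{AC} D.~Az\'e and J.-N.~Corvellec, {\it Characterizations of error bounds for
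lower semicontinuous functions on metric spaces}, ESAIM Control Optim. Calc. Var., 10
(2004), pp.~409--425.
\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley and L.~Mazet, {\it Characterizations of
{\L}ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math.
Soc., 362 (2010), pp.~3319--3363.
\bibitem{BN} R.~I.~Bo\c t and D.-K.~Nguyen, {\it The proximal alternating direction
method of multipliers in the nonconvex setting: convergence analysis and rates}, Math.
Oper. Res., 45 (2020), pp.~682--712.
\bibitem{DK} D.~D'Acunto and K.~Kurdyka, {\it Bounds for gradient trajectories and
geodesic diameter of real algebraic sets}, Bull. London Math. Soc., 38 (2006),
pp.~951--965.
\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy, {\it Sweeping by a tame process},
arXiv:1412.8581.
\bibitem{FGP} P.~Frankel, G.~Garrigos and J.~Peypouquet, {\it Splitting methods with
variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates},
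J. Optim. Theory Appl., 165 (2015), pp.~874--900.
\bibitem{GV} A.~Gabrielov and N.~Vorobjov, {\it Approximation of definable sets by
compact families, and upper bounds on homotopy and homology}, J. London Math. Soc., 80
(2009), pp.~35--54.
\bibitem{GO} M.~G\"urb\"uzbalaban and M.~L.~Overton, {\it On Nesterov's nonsmooth
Chebyshev--Rosenbrock functions}, Nonlinear Anal., 75 (2012), pp.~1282--1289.
\bibitem{HLR} M.~Hong, Z.-Q.~Luo and M.~Razaviyayn, {\it Convergence analysis of
alternating direction method of multipliers for a family of nonconvex problems}, SIAM
J. Optim., 26 (2016), pp.~337--364.
\bibitem{JLMZ} B.~Jiang, T.~Lin, S.~Ma and S.~Zhang, {\it Structured nonconvex and
nonsmooth optimization: algorithms and iteration complexity analysis}, Comput. Optim.
Appl., 72 (2019), pp.~115--157.
\bibitem{J} C.~Josz, {\it Global convergence of the gradient method for functions
definable in o-minimal structures}, Math. Program., 202 (2023), pp.~355--383.
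\bibitem{Kh} A.~G.~Khovanskii, {\it Fewnomials}, Transl. Math. Monogr. 88, Amer. Math.
Soc., 1991.
\bibitem{K} K.~Kurdyka, {\it On gradients of functions definable in o-minimal
structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.
\bibitem{LT} A.~S.~Lewis and T.~Tian, {\it The complexity of first-order optimization
methods from a metric perspective}, arXiv:2305.03208.
\bibitem{LP} G.~Li and T.~K.~Pong, {\it Global convergence of splitting methods for
nonconvex composite optimization}, SIAM J. Optim., 25 (2015), pp.~2434--2460.
\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen and S.~Ma, {\it Fixed-parameter ADMM for
nonconvex nonsmooth optimization}, arXiv:2612.33172.
\bibitem{MKLA} S.~Mei, C.~Ke, Y.~Lou and M.~Ahn, {\it ADMM and linearized ADMM for
weakly convex minimization}, arXiv:2609.12167.
\bibitem{RW} R.~T.~Rockafellar and R.~J-B~Wets, {\it Variational Analysis}, Springer,
1998.
\bibitem{Tao} M.~Tao, {\it Whole-sequence convergence of variable-smoothing
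full-splitting methods via a lifted Kurdyka--{\L}ojasiewicz framework},
arXiv:2609.28306.
\bibitem{WYZ} Y.~Wang, W.~Yin and J.~Zeng, {\it Global convergence of ADMM in nonconvex
nonsmooth optimization}, J. Sci. Comput., 78 (2019), pp.~29--63.
\bibitem{W} A.~J.~Wilkie, {\it Model completeness results for expansions of the ordered
field of real numbers by restricted Pfaffian functions and the exponential function},
J. Amer. Math. Soc., 9 (1996), pp.~1051--1094.
\bibitem{Y} M.~Yashtini, {\it Convergence analysis of a proximal linearized ADMM
algorithm for nonconvex nonsmooth optimization}, arXiv:2009.05361.
\end{thebibliography}
\end{document}
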